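# Single-Species Nucleation Barriers in Random Mixtures With Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** How does a mixture of $M\gg1$ components with Gaussian random second virial coefficients leave its homogeneous state while that state is still linearly stable? We answer this for the mean-field square-gradient free energy in three dimensions, with a common gradient coefficient and relative densities bounded above and away from zero. We prove that the rescaled nucleation barrier converges to that of an explicit nonlocal functional of one field, and that every nearly optimal escape path passes through a droplet of a single species. Away from points where different instabilities meet, the limiting barrier vanishes with exponent $3/2$ at the composition-driven spinodal, but stays positive at the condensation and random demixing spinodals. For uniform composition and interactions from the Gaussian orthogonal ensemble we resolve this discontinuity. The barrier collapses in a window of width $M^{-4/3}$ for random demixing, and generically $M^{-2/3}$ for condensation, and we obtain its limit law in both windows.

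---

Random interactions provide a reference model for mixtures, such as the cytoplasm, that have too many components to be specified one by one. Sear and Cuesta [1] found that such mixtures become unstable either by condensation (C) or by random demixing (RD). Thewes, Krüger and Sollich [2] extended the theory to arbitrary composition. They discovered a third instability, composition-driven demixing (CD), in which the unstable direction concentrates on a few abundant species.

Related work has treated structured interactions [3]. More recently, Bartolucci and Olmeda [4] derived an effective one-species dynamics and studied ripening. Al-Hiyasat [5] analyzed the fluctuations of randomly coupled fields and showed that their susceptibility stays finite at the instability. These studies do not determine the nucleation barrier of the homogeneous state. The classical expectation [6] is that it vanishes as $(T-T_{\rm sp})^{3/2}$ at the spinodal temperature $T_{\rm sp}$, with a faint, wide nucleus along the soft mode.

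Here we ask whether the localization found in Ref. [2] has a nonlinear counterpart. We show that for $M\to\infty$ the cheapest escape is localized on one species in all three regimes, even when the composition is uniform. The classical expectation then holds for CD and fails for C and RD. Proofs are given in the Supplemental Material below.

*Model and general results:* We use the free energy density of Ref. [2],
$$f=\tfrac12\sum_{\alpha,\gamma=1}^M\rho_\alpha\epsilon_{\alpha\gamma}\rho_\gamma+T\sum_{\alpha=0}^M\rho_\alpha\ln\rho_\alpha ,\qquad \epsilon_{\alpha\gamma}=-b+\sqrt M\,\tilde s\,\eta_{\alpha\gamma}.$$
The total solute density $\rho\in(0,1)$, the mean attraction $b$ and $\tilde s>0$ are fixed, and $\rho_0=1-\rho$ is the solvent density. We take $W=-\eta/\sqrt M$ from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/M$. Theorem 1 also holds for the unit-variance diagonal of $\eta$ used in Ref. [2].

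The homogeneous state has $\rho_\alpha=\bar\rho y_\alpha$, with $\bar\rho=\rho/M$. The $y_\alpha$ are deterministic and lie in $[y_{\min},y_{\max}]\subset(0,\infty)$. We assume that $\max_\alpha y_\alpha\to y_{\max}$ and that their empirical distribution converges. Averages over the limit are written $\langle\cdot\rangle$.

We add the gradient term $\frac\kappa2\sum_{\alpha\ge1}|\nabla\rho_\alpha|^2$ and write $\rho_\alpha(\mathbf r)=\bar\rho\,[y_\alpha+a_\alpha(\mathbf r)]$. For the solvent, $y_0=M\rho_0/\rho$ and $a_0=-\sum_{\alpha\geq1} a_\alpha$. Lengths are measured in units of $\ell=(\kappa\bar\rho/T)^{1/2}$ and energies in units of $T\bar\rho\ell^3$. The work needed to form the field $a$ at fixed chemical potentials is then
$$F[a]=\tfrac12Q[a]-\sum_{\alpha=0}^MN_{y_\alpha}[a_\alpha],\qquad Q[a]=\int_{\mathbb R^3}\left(|\nabla a|^2+a^{\mathsf T}Aa\right).\tag{1}$$
Here $N_y[w]=\int y\,n(w/y)$ with $n(t)=t+t^2/2-(1+t)\ln(1+t)$. The rescaled Hessian is
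$$A={\rm diag}(1/y_\alpha)-\beta\,(W+g\,\hat u\hat u^{\mathsf T}),\qquad \beta=\frac{\rho\tilde s}{T},\quad g=\frac{b-T/\rho_0}{\tilde s},$$
with $\hat u=(1,\dots,1)^{\mathsf T}/\sqrt M$.

A field $a\in H^1(\mathbb R^3;\mathbb R^M)$ is *admissible* if all densities, including that of the solvent, are non-negative. An *escape path* is a continuous path of admissible fields from $0$ to a field with $F\le-1$. The nucleation barrier is
$$\mathcal B_M=\inf_{\text{escape paths}}\ \sup_{a\text{ on the path}}F[a].$$
The level $-1$ is immaterial: if $F[a]<0$, then $F[a(\cdot/L)]$ decreases to $-\infty$ as $L$ increases from $1$.

Linear stability is governed by the equation
$$\Sigma(z)=\beta^2\langle m_y(z)\rangle,\qquad m_y(z)=\frac1{z+1/y-\Sigma(z)},\qquad z\ge0,\tag{2}$$
of which we take the smallest positive solution. Put $\sigma=\Sigma(0)$. The stable temperatures $T>T_{\rm sp}$ are those at which $\sigma$ exists and satisfies
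$$\Delta\equiv\frac1{y_{\max}}-\sigma>0,\qquad \Lambda\equiv\beta^2\langle m_y(0)^2\rangle<1,\qquad g\sigma<\beta .\tag{3}$$
Equality in these three conditions gives, respectively, the CD, RD and C spinodals of Ref. [2].

For a scalar profile $w$ with unitary Fourier transform $\tilde w$, define
$$q_y[w]=\int\frac{|\tilde w(\mathbf k)|^2}{m_y(k^2)}\,d^3k,\qquad E_y[w]=\tfrac12q_y[w]-N_y[w],$$
$$B(y)=\inf_{w\ge0,\,w\ne0}\ \sup_{t\ge0}E_y[tw],\qquad B=B(y_{\max}).\tag{4}$$
The functional $E_y$ describes one ideal solute with a self-attraction $\Sigma(k^2)$, mediated by the response of all other species. This is an Onsager reaction term, familiar from mean-field glasses [7]. For uniform composition, $m_1(k^2)$ is the structure factor of Ref. [5].

We call $w\ge0$ *critical* for $E_y$ if $w\neq0$ and $E_y[tw]$ is stationary at $t=1$. The $H^1$ norm $\|w\|$ of a critical profile is bounded away from zero. We write $w^\pm$ for positive and negative parts.

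**Theorem 1.** *Fix $T>T_{\rm sp}$. Then $\mathcal B_M\to B\in(0,\infty)$ in probability.*

*Moreover, there is a constant $C$ such that, for each small $\varepsilon>0$, the following holds with probability tending to one. Every escape path with $\sup F\le B+\varepsilon$ contains a field $a$ for which, for some species $\alpha$, the profile $|a_\alpha|$ is critical, $E_{y_\alpha}[|a_\alpha|]\le B+3\varepsilon$, and*
$$(y_{\max}-y_\alpha)+\int(a_\alpha^-)^3+\max_{\gamma\ne\alpha}\|a_\gamma\|^2\le C\varepsilon .$$

The nucleus is thus enriched in one of the most abundant species, while each of the other solutes is barely perturbed. Of the three conditions (3), only the first makes $E_y$ soft. To state the consequence, let
$$c_*=\tfrac23\inf_{w\neq0}\|w\|^6/\|w\|_{L^3}^6>0 .$$

**Corollary.** *For all $T>T_{\rm sp}$ one has $B\ge c_*y_{\max}^4\Delta^{3/2}$. As $T\downarrow T_{\rm sp}$:*

*(a) If $\Delta>0$ at $T_{\rm sp}$ (C or RD), then $B$ decreases to $B_{\rm sp}>0$, given by (4) at $T_{\rm sp}$.*

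*(b) If only the first condition in (3) degenerates (CD), then $B$ lies between two positive multiples of $(T-T_{\rm sp})^{3/2}$.*

*Example 1: Uniform composition.* Let all $y_\alpha=1$, and let $g_{\rm sp}$ be the value of $g$ at $T_{\rm sp}$. The spinodal is RD if $g_{\rm sp}<1$ and C if $g_{\rm sp}>1$. In both cases $\Delta\ge1/2$, so the limiting barrier is positive at $T_{\rm sp}$. For RD we have $\beta=1/2$, and $B_{\rm sp}$ is a pure number, determined by
$$1/m_1(k^2)=\tfrac12\left(1+k^2+k\sqrt{2+k^2}\right).$$

At finite $M$ the soft mode offers a competing route, much as the lightest field does in vacuum decay with many fields [8]. Let $\tau$ be the lowest eigenvalue of $A$ and $v$ its unit eigenvector. Up to a factor between $1$ and $1/\rho_0$, $\tau$ equals $(T-T_M)/T$, where $T_M$ is the spinodal temperature of the given sample. The cubic coefficient along $v$ is
$$\omega=\sum_\alpha v_\alpha^3-\frac{\rho^2}{\rho_0^2}\,\frac{(\hat u\cdot v)^3}{\sqrt M}.$$

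**Theorem 2.** *Let $y_\alpha\equiv1$, let $W$ be GOE, and let $g_{\rm sp}\ne1$. Choose $T$ in each sample so that $\tau$ equals a prescribed sequence $\tau_M\to0$. Assume $\liminf M^{4/3}\tau_M>0$ for RD and $\liminf M^{2/3}\tau_M>0$ for C. Then*
$$\mathcal B_M-\min\left\{B_{\rm sp},\ c_*\tau^{3/2}/\omega^2\right\}\to0\quad\text{in probability}.\tag{5}$$
*For RD, with $\xi$ a standard Gaussian,*
$$M^2\omega^2\to\left[6+9(1-g_{\rm sp})^{-2}\right]\xi^2\quad\text{in law}.\tag{6}$$
*For C, with $u^2=1-g_{\rm sp}^{-2}$,*
$$M\omega^2\to u^2\left(3-2u^2-u^2\rho^2/\rho_0^2\right)^2\quad\text{in probability}.\tag{7}$$

For RD the barrier therefore remains at $B_{\rm sp}$ whenever $M^{-4/3}\ll\tau\ll1$. At $\tau=tM^{-4/3}$ it converges in law to
$$\min\left\{B_{\rm sp},\ \frac{c_*t^{3/2}}{[6+9(1-g_{\rm sp})^{-2}]\,\xi^2}\right\},$$
which tends to zero as $t\to0$. This window is far narrower than the spacing $M^{-2/3}$ of the lowest eigenvalues. No combination of the many nearly soft modes improves on the two routes in (5). For C the window is $\tau\sim M^{-2/3}$, provided the limit in (7) is non-zero.

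*Example 2: One dominant species.* Take a fixed $y_1>1$ and all other densities equal, at a total density where the spinodal is of demixing type. By Ref. [2], the unstable eigenvector has a non-vanishing weight on species 1 only if $y_1>2$. By Theorem 1, the nucleus at fixed $T>T_{\rm sp}$ is carried by species 1 for every $y_1>1$. Nonlinear amplification of a composition imbalance thus has no threshold. The value $y_1=2$ instead separates a barrier that stays positive at the spinodal ($y_1<2$) from one that vanishes there ($y_1>2$).

In summary, the metastability of a large random mixture reduces to a one-species problem, and composition-driven demixing is the linear instability of that problem. These results concern the barrier of the mean-field functional, and we have not derived nucleation rates. In physical units the barrier is $T\bar\rho\ell^3\mathcal B_M$, so it is large compared with $T$ when a volume $\ell^3$ holds many particles of each species.

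## Supplemental Material

We write $|\cdot|_p$ for the $\ell^p$ norm on $\mathbb R^M$ and $\|\cdot\|_p$ for the $L^p$ norm, which for vector fields includes the sum over species. Positive constants $c,C$ do not depend on $M$. Random estimates hold with probability tending to one, and $o(1)$ is meant in probability. We use $n'(t)=t-\ln(1+t)$ and, for $t\ge-1$,
$$n(t)\le t^3/6,\qquad |n(t)|\le|t|^3/2,\qquad n(t)\le n(t^+).$$
In particular, the solvent term of an admissible field obeys
$$|N_{y_0}[a_0]|\le CM^{-1/2}\|\hat u\cdot a\|_3^3.\tag{S1}$$

### S1. The one-species problem

At $z=0$, Eq. (2) reads $\beta^{-2}=\langle y/[\sigma(1-\sigma y)]\rangle$. The right side is convex in $\sigma$, and is decreasing where $\Lambda<1$. Hence $\sigma$ increases as $T$ falls. The last condition in (3) reads $\langle m_y(0)\rangle^{-1}+\rho/\rho_0>\rho b/T$. It follows that (3) holds on a half-line $T>T_{\rm sp}$.

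Let $\mu$ be the free convolution of the law of $1/y$ with the semicircle law of variance $\beta^2$. We use the following result of Biane [9]. Suppose that $H(t)=t-\beta^2\langle(1/y-t)^{-1}\rangle$ has positive derivative on a half-line to the left of the support of $1/y$. Then the image of that half-line avoids ${\rm supp}\,\mu$, and on it
$$\int\frac{\mu(d\lambda)}{\lambda-H(t)}=\langle(1/y-t)^{-1}\rangle .$$
By (3) this applies up to a point slightly beyond $\sigma$, and $H(\sigma)=0$. Thus
$${\rm supp}\,\mu\subset[c,C],\qquad\Sigma(z)=\beta^2\int\frac{\mu(d\lambda)}{\lambda+z}.\tag{S2}$$

So $\Sigma$ is decreasing and convex, and $q_y[w]$ is comparable to $\|w\|^2$. Also, $\Sigma(k^2)$ acts by convolution with a positive mixture of Yukawa kernels, which gives
$$q_y[|w|]\le q_y[w].\tag{S3}$$
The smallest solution of (2) increases with $\beta$. If $\Delta>0$ at $T_{\rm sp}$, the norm equivalence and (S3) extend to $T_{\rm sp}$ by monotone convergence. The next lemma then holds there too.

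Following the potential well method [10], call $w\ge0$ *subcritical* if $q_y[w]\ge\int w\,n'(w/y)$. Critical profiles are the non-zero ones with equality.

**Lemma 1.** *Uniformly for $y\in[y_{\min},y_{\max}]$:*

*(a) Critical profiles satisfy $\|w\|\ge c$ and $E_y[w]\ge B(y)$. A continuous path of non-negative profiles starting at $0$ is subcritical until it first becomes critical.*

*(b) Subcritical profiles satisfy $E_y[w]\ge0$ and $\|w\|^2\le C(E_y[w]+E_y[w]^2)$.*

*(c) $B(y)<\infty$. For each $\varepsilon>0$ there is a non-negative $w\in C_c^\infty$ with $E_y[w]<0$ and $\max_{0\le t\le1}E_y[tw]\le B(y)+\varepsilon$.*

*(d) $B(y)\ge B+c\,(y_{\max}-y)$.*

*Proof.* (a) Since $\int w\,n'(w/y)\le C\|w\|^3$, small non-zero profiles satisfy the subcritical inequality strictly. This gives the norm bound and, by continuity, the statement about paths. Since $n'(t)/t$ increases, a critical profile maximizes $E_y$ along its ray.

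(b) For $t\ge0$,
$$\tfrac12tn'(t)-n(t)=(1+t/2)\ln(1+t)-t\ge c\min(t^3,t).$$
Subcriticality therefore gives $E\equiv E_y[w]\ge c\int_{w\le y}w^3+c\int_{w>y}w$. Using $n(t)\le\min(t^3,t^2)$, Cauchy–Schwarz and Sobolev,
$$c\|w\|^2\le E+N_y[w]\le CE+C\Big(\int_{w>y}w\Big)^{1/2}\|w\|_3^{3/2}\le CE+CE^{1/2}\|w\|^{3/2}.$$
Young's inequality gives the claim.

(c) With $\phi(t)=t^2/2-n(t)$,
$$E_y[tw]=\tfrac12t^2\int[k^2-\Sigma(k^2)]\,|\tilde w|^2+\int y\,\phi(tw/y).$$
The last term diverges as $t\to\infty$ but is $o(t^2)$. The supremum over $t$ is thus finite exactly when the first integral is negative, as it is for wide profiles. In that case $E_y[tw]\to-\infty$. Rescale a nearly optimal profile and approximate it in $H^1$.

(d) We have $-\partial_yE_y[w]=\int n'(w/y)\ge\int n'(w/y_{\max})\geq0$. Take a ray that is nearly optimal for $B(y)$, and let $w$ be the point on it that is critical for $E_{y_{\max}}$. By (a) and (b), $c\le\|w\|\le C$. Since $n'(t)\le t$,
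$$c\le\int w\,n'(w/y_{\max})\le C\|w\|_3^{3/2}\Big(\int n'(w/y_{\max})\Big)^{1/2}.$$
Hence $E_y[w]\ge E_{y_{\max}}[w]+c(y_{\max}-y)\ge B+c(y_{\max}-y)$. ∎

We also need the cubic functional
$$J[w]=\tfrac12q_*[w]-\tfrac16|\omega|\,\|w\|_3^3,\qquad q_*[w]=\int(|\nabla w|^2+\tau w^2).$$
Its maximum along a ray is $\frac23q_*[w]^3/(\omega^2\|w\|_3^6)$. By rescaling space, the infimum of this over $w$ is
$$B_*=c_*\tau^{3/2}/\omega^2 .$$
Call $w$ subcritical for $J$ if $q_*[w]\ge|\omega|\|w\|_3^3/2$. Then $J[w]\ge q_*[w]/6$. At a critical profile, meaning equality with $w\neq0$, we have $J[w]\ge B_*$.

*Proof of the Corollary.* We have $1/m_{y_{\max}}(k^2)\ge\Delta+k^2$ and $n(t)\le t^3/6$. Comparison with $J$, for $\tau=\Delta$ and $\omega=y_{\max}^{-2}$, gives the lower bound. In case (a), $E_y[w]$ decreases to its value at $T_{\rm sp}$, and Lemma 1(c) at $T_{\rm sp}$ gives $B\downarrow B_{\rm sp}$.

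In case (b), convexity and $\Sigma'(0)=-\Lambda/(1-\Lambda)$ give $1/m_{y_{\max}}(k^2)\le\Delta+k^2/(1-\Lambda)$. Fix a non-zero $w\ge0$ in $C_c^\infty$. For bounded $t$ and small $\Delta$, the profile $t\Delta\,w(\sqrt\Delta\,\mathbf r)$ has $E_{y_{\max}}\le\Delta^{3/2}(Ct^2-ct^3)$. Thus $B\le C\Delta^{3/2}$. Finally, $\Delta$ is comparable to $T-T_{\rm sp}$ because $\Lambda$ stays away from $1$. ∎

### S2. Decoupling of the species

Let $0<\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $A$, with unit eigenvectors $v_j$. Given $K\ge0$, write $a=s+h$, where $s$ is the projection on the first $K$ eigenvectors. Let $x=v_1\cdot s$ and
$$G(z)=\sum_{j>K}\frac{v_jv_j^{\mathsf T}}{\lambda_j+z}.$$
If $K=0$, then $x=0$ and we set $B_*=\infty$.

We will verify the following three properties. The last two are required for each fixed $R$, uniformly over fields with $Q[a]\le R^2$.

**(I)** $\displaystyle\max_{\alpha,\gamma}\sup_{z\ge0}\,(1+z)\,|G_{\alpha\gamma}(z)-\delta_{\alpha\gamma}m_{y_\alpha}(z)|=o(1)$.

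**(II)** $\|\hat u\cdot h\|_3^3=o(\sqrt M)$, and for each fixed $\delta\in(0,1)$,
$$\sum_{\alpha:\,\|h_\alpha\|\le\delta}\|h_\alpha\|_3^3\le C_R\,\delta^{1/3}+o(1).$$

**(III)** For admissible $a$,
$$F[a]\ge\tfrac12Q[a]-\tfrac16\omega\int x^3-\sum_{\alpha\ge1}N_{y_\alpha}[h_\alpha^+]-o(1).$$

**Lemma 2.** *Under (I)–(III),*
$$\min\{B,B_*\}-o(1)\le\mathcal B_M\le B+o(1).$$
*If $K=0$, the statement about paths in Theorem 1 also holds.*

*Proof. Upper bound.* Let $\alpha$ maximize $y_\alpha$, and take $w$ from Lemma 1(c) for $y_{\max}$. Define
$$\tilde h(\mathbf k)=\tilde w(\mathbf k)\,G(k^2)e_\alpha/G_{\alpha\alpha}(k^2).$$
Then $h_\alpha=w$, and (I) gives $Q[h]=\int|\tilde w|^2/G_{\alpha\alpha}\to q_{y_{\max}}[w]$. It also gives $\max_{\gamma\ne\alpha}(\|h_\gamma\|+\|h_\gamma\|_\infty)\to0$. Therefore $th$ is admissible for $0\le t\le1$. By (II) and (S1), $F[th]\to E_{y_{\max}}[tw]$ uniformly in $t$. The path ends with $F<0$, and dilation extends it to an escape path.

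*A pointwise lower bound.* For a vector $h$ in the range of $G$ and any vector $f$,
$$h^*(A+z)h\ge2\,{\rm Re}\,f^*h-f^*G(z)f.$$
Optimizing over $f$ supported on a set $S$ of species gives the lower bound $h_S^*\,[G_{SS}(z)]^{-1}h_S$. Apply this at each wavevector. By (I), uniformly over sets $S$ of bounded size,
$$Q[h]\ge(1-o(1))\sum_{\alpha\in S}q_{y_\alpha}[h_\alpha].\tag{S4}$$

Now let $Q[a]\le R^2$ and $S=\{\alpha:\|h_\alpha\|>\delta\}$. Applying (S4) to subsets of $S$ shows that $|S|\le CR^2/\delta^2$, so (S4) applies to $S$ itself. Fix a small $\varepsilon>0$. From $Q[a]\ge q_*[x]+Q[h]$ and (S3),
$$D\equiv Q[a]-q_*[x]-\sum_{\alpha\in S}q_{y_\alpha}[|h_\alpha|]\ge-\varepsilon .$$
For $\delta$ small enough, depending on $R$ and $\varepsilon$, (II) and (III) yield
$$F[a]\ge J[|x|]+\sum_{\alpha\in S}\Big(E_{y_\alpha}[|h_\alpha|]+N_{y_\alpha}[h_\alpha^-]\Big)+\tfrac12D-\varepsilon.\tag{S5}$$

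*Lower bound along a path.* Consider an escape path with $\sup F\le B+1$. Stop at the first time that $Q=R^2$, or one of the profiles $|x|$, $|h_\alpha|$ is critical, or the path ends. These profiles vary continuously in $H^1$, so at that time all of them are subcritical.

By Lemma 1(b), the terms $J$, $E$ and $N$ in (S5) are then non-negative. In particular $F\ge-2\varepsilon$, so the path has not ended. Moreover $J+\sum_SE$ and $D/2$ are both at most $B+2$. Lemma 1(b) and $J\ge q_*/6$ now give
$$Q=D+q_*[x]+\sum_{\alpha\in S}q_{y_\alpha}[|h_\alpha|]\le C_1,$$
with $C_1$ independent of $R$ and $\delta$.

Choose $R^2>C_1$ at the outset. Then the path must have stopped at a critical profile. If this profile is $|h_\alpha|$, then $\alpha\in S$ for small $\delta$, by Lemma 1(a). In either case (S5) gives $F\ge\min\{B,B_*\}-2\varepsilon$.

Finally, let $K=0$ and $\sup F\le B+\varepsilon$. The sum in (S5) is at most $B+3\varepsilon$, while the critical species has $E_{y_\alpha}\geq B+c(y_{\max}-y_\alpha)$. Thus $y_{\max}-y_\alpha\le C\varepsilon$, and all remaining terms of the sum are at most $3\varepsilon$. Lemma 1(b), with $\delta^2\le\varepsilon$, bounds the other species. The negative part is bounded because $a_\alpha^-\le y_\alpha$ and $n(t)\ge ct^3$ on $[0,1]$. ∎

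### S3. Proof of Theorem 1

Take $K=0$ and put $A_0={\rm diag}(1/y_\alpha)-\beta W$. We use Theorem 2.1 and Corollary 2.3 of Ref. [11], in the following form. The spectrum of $A_0$ lies within $o(1)$ of the support of the free convolution $\mu_M$ formed with the empirical composition. At a fixed distance from that support, the matrix elements of $(A_0+z)^{-1}$ between deterministic unit vectors differ from those of ${\rm diag}(m_{y_\alpha}(z))$ by $o(1)(1+|z|)^{-2}$, uniformly in $z$. Here $m$ is also formed with the empirical composition. The failure probabilities are smaller than any power of $1/M$. The two conventions for the diagonal of $W$ differ by a matrix of norm $o(1)$, which does not affect these statements.

The empirical version of $H$ converges, together with its derivative, up to a point beyond $\sigma$. Hence ${\rm supp}\,\mu_M\subset[c,C]$, and the empirical $\Sigma$ converges to that of (2).

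Now add the rank-one term by the Sherman–Morrison formula. Its denominator satisfies
$$1-\beta g\,\hat u^{\mathsf T}(A_0+z)^{-1}\hat u=1-g\Sigma(z)/\beta+o(1)\ge c$$
for all $z\ge0$, by (3). Also $\max_\alpha|e_\alpha^{\mathsf T}(A_0+z)^{-1}\hat u|=o(1)/(1+z)$. This proves (I) and $A\ge c$.

Consequently $Q[a]\le R^2$ implies $\sum_\alpha\|a_\alpha\|^2\le CR^2$. Sobolev's inequality gives (II). Property (III) follows from $n(t)\le n(t^+)$ and (S1). Lemma 2 completes the proof. ∎

### S4. The spectrum near the spinodal

From now on $y_\alpha\equiv1$, and $m_1$, $E_1$ and $B=B_{\rm sp}$ are evaluated at $T_{\rm sp}$. Write $u_j=\hat u\cdot v_j$ and $\lambda_j=1-\beta\nu_j$, where the $\nu_j$ are the eigenvalues of $W+g\hat u\hat u^{\mathsf T}$. The notation $X\prec Y$ means that, for every $\varepsilon>0$, $|X|\le M^\varepsilon Y$ with probability tending to one.

For fixed $g<1$ one has $\nu_1\to2$. For fixed $g>1$ one has $\nu_1\to g+1/g$, $\nu_2\to2$ and $u_1^2\to1-g^{-2}$ [12]. In both cases $\lambda_1\to0$ at $T_{\rm sp}$.

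As a function of $1/T$, $\lambda_1$ is concave, starts at $1$ and tends to $-\infty$. The temperature in Theorem 2 is therefore well defined. As a function of $T$, $T\lambda_1$ has slope between $1$ and $1/\rho_0$, so this temperature converges to $T_{\rm sp}$.

*Rotation invariance.* Conjugating $W$ by a rotation that fixes $\hat u$ preserves its law and leaves $T$, $\lambda_j$ and $u_j$ unchanged. We may thus condition on these quantities and average over such rotations. This has two consequences.

First, for each fixed $p\in[2,\infty]$, simultaneously for all $l$ and all $e\in{\rm span}(v_1,\dots,v_l)$,
$$|e|_p\le CM^{-1/2}\big(M^{1/p}+\sqrt{l+\ln M}\,\big)\,|e|_2.\tag{S6}$$
This is trivial for $l>M/4$, and it holds for $e=\hat u$. The component of $e$ orthogonal to $\hat u$ lies in a uniformly random $l$-dimensional subspace of $\hat u^\perp$. Realize that subspace as the range of $PX$, where $P=1-\hat u\hat u^{\mathsf T}$ and $X$ is an $M\times l$ standard Gaussian matrix. Except with probability $O(M^{-2})$, the least singular value of $PX$ is at least $c\sqrt M$, and Chevet's inequality with Gaussian concentration gives $\|X\|_{2\to p}\le C(M^{1/p}+\sqrt{l+\ln M})$ [13]. Since $\|P\|_{p\to p}\le2$, a union bound over $l$ proves (S6).

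Second, a unit vector $e=u\,\hat u+\sqrt{1-u^2}\,e'$ with $e'\perp\hat u$ satisfies
$$\sum_\alpha e_\alpha^3=\frac{3u-2u^3}{\sqrt M}+(1-u^2)^{3/2}\sum_\alpha e_\alpha'^{\,3}.\tag{S7}$$
For uniformly distributed $e'$, the quantity $\sqrt M\sum e_\alpha'^{\,3}$ is the skewness of a Gaussian sample of size $M$. Hence $M\sum e_\alpha'^{\,3}$ has second moment at most $6$, and converges in law to a centered Gaussian of variance $6$.

*Condensation.* Take $K=1$. The results of Ref. [12] survive the $o(1)$ change in $g$, because $\nu_1$ is isolated. Thus $\lambda_2\ge c$, and (S7) proves (7).

*Random demixing.* Take $K=\lfloor M^{1/100}\rfloor$. We claim that
$$\lambda_2\ge1/M,\qquad\lambda_j\ge c\,(j/M)^{2/3}\ \ (j>K),\qquad\max_{j\le M/4}u_j^2\prec1/M,\tag{S8}$$
and that $Mu_1^2\to\xi^2/(1-g_{\rm sp})^2$ in law. Such estimates are standard for a subcritical rank-one perturbation [14]. We give the argument because $g$ is random here.

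Let $\zeta_1>\zeta_2>\dots$ be the eigenvalues of $W$. We use three facts [15,16].

- Each $\zeta_j$ differs from its semicircle quantile by $\prec M^{-2/3}\min(j,M+1-j)^{-1/3}$, simultaneously in $j$.
- The scaled gap $M^{2/3}(\zeta_1-\zeta_2)$ converges in law to an almost surely positive variable.
- On the segment $z=E+iM^{-1+\varepsilon}$, $|E|\le3$, the quantity $r(z)=\hat u^{\mathsf T}(W-z)^{-1}\hat u$ differs from the semicircle Stieltjes transform $m_{\rm sc}(z)$ by $o(1)$, uniformly.

The first fact and interlacing give the middle estimate of (S8).

For the last estimate, note that $|1+g\,m_{\rm sc}|\ge c$ for $0\le E\le2+o(1)$, because $g_{\rm sp}<1$. The $\hat u\hat u$ entry of the perturbed resolvent, $r/(1+gr)$, is therefore bounded there. Its imaginary part at $E=\nu_j$ is at least $M^{1-\varepsilon}u_j^2$.

For the first estimate, let $d_j$ be the overlaps of $\hat u$ with the eigenvectors of $W$. They form a uniform unit vector, independent of the $\zeta_j$. Put
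$$\Gamma(\nu)=\sum_{j\ge2}\frac{d_j^2}{\nu-\zeta_j}.$$
On the interval $|\nu-\zeta_1|\le M^{-0.9}$ we have $(\nu-\zeta_j)^{-1}\prec(M/j)^{2/3}$, so $\Gamma'\prec M^{1/3}$. Given the $\zeta_j$, the variable $\Gamma(\zeta_1)$ has mean $1+o(1)$ and variance $\prec M^{-2/3}$. Thus $\Gamma=1+o(1)$ on the interval.

The eigenvalue equation
$$(\nu-\zeta_1)[1-g\Gamma(\nu)]=g\,d_1^2$$
then has exactly one root in the interval, at distance $\prec1/M$ from $\zeta_1$. By interlacing this root is $\nu_1$, and $\nu_2\le\zeta_1-M^{-0.9}$. This gives $\lambda_2\ge1/M$.

In the eigenbasis of $W$, the corresponding eigenvector has first component $1$ and further components $gd_1d_j/[(1-g\Gamma)(\nu_1-\zeta_j)]$. Its norm is $1+o(1)$ and its overlap with $\hat u$ is $d_1/(1-g\Gamma)$. This gives the law of $u_1$, and (S7) then proves (6).

We record three further estimates for RD. With $G=G(0)$, and with $f_{ij}$ the entrywise product of $v_i$ and $v_j$,
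$$\hat u^{\mathsf T}G\hat u\prec1,\qquad\sum_{i,j,l\le K}(f_{ij}\cdot v_l)^2\prec\frac{K^3}{M^2},\qquad\sum_{i,j\le K}f_{ij}^{\mathsf T}Gf_{ij}\prec\frac{K^2}{M}.\tag{S9}$$
The first follows from (S8), as does ${\rm Tr}\,G\le CM$.

For the second, polarization expresses $f_{ij}\cdot v_l$ through the sums of cubes of the entries of $v_i\pm v_j\pm v_l$. By (S7) and (S8), these have conditional second moment $\prec M^{-2}$. Now apply Markov's inequality.

For the third, (S6) with $p=4$ gives $|f_{ij}|_2^2\le C/M$. Split $f_{ij}$ along $U={\rm span}(\hat u,v_1,\dots,v_K)$ and $U^\perp$. The matrix $G$ annihilates $v_1,\dots,v_K$, and $\hat u$ is at distance $1-o(1)$ from their span. The part in $U$ thus contributes at most $C|f_{ij}|_2^2\,\hat u^{\mathsf T}G\hat u$. Given $v_1,\dots,v_K$, we may still average over rotations of $U^\perp$. The other part therefore has conditional mean at most $|f_{ij}|_2^2\,{\rm Tr}\,G/(M-K-1)$. Markov's inequality gives the claim.

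### S5. Proof of Theorem 2

*Property (I).* Fix $z_0>0$. For $z\ge z_0$, the argument of Sec. S3 applies at $T_{\rm sp}$, since $\Sigma(z_0)<\sigma$. Replacing $T_{\rm sp}$ by $T$ changes $A$ by $o(1)$ in norm. By (S6) with $p=\infty$, removing the first $K$ modes changes each resolvent entry by at most $C(K+\ln M)/(Mz)$. So (I) holds for $z\ge z_0$.

Let $0\le z\le z_0$. For C, the gap gives $\|G(z)-G(z_0)\|\le Cz_0$. For RD, fix $\vartheta>0$. By (S6) and (S8), a block of modes $l<j\le2l$ with $l\geq K$ contributes at most $C(l/M)^{1/3}$ to any entry of $G(z)$. Summing over blocks up to $\vartheta M$, and using (S8) for the remaining modes,
$$|G_{\alpha\gamma}(z)-G_{\alpha\gamma}(z_0)|\le C\vartheta^{1/3}+Cz_0\vartheta^{-4/3}.$$
Since $m_1$ is continuous at $0$, letting $z_0\to0$ and then $\vartheta\to0$ proves (I).

*Norm estimates.* Let $Q[a]\le R^2$; constants may now depend on $R$. Suppose that $\psi$ is a projection of $a$ on modes with eigenvalues at least $\lambda$. The Gagliardo–Nirenberg inequality gives
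$$\big\|\,|\psi|_2\big\|_p\le C\lambda^{-(6-p)/(4p)},\qquad2\le p\le6.\tag{S10}$$
In both regimes $\tau\ge cM^{-4/3}$, so (S6) and (S10) imply
$$\|s\|_p\le CM^{3/p-5/6}.\tag{S11}$$

For C, the gap gives $\|h\|\le C$, and (II) follows as in Sec. S3. For RD, a block $l<j\le2l$ with $l\geq K$ has $L^p$ norm at most
$$C\big[M^{1/p-1/2}+(l/M)^{1/2}\big](M/l)^{1/p-1/6}.$$
Write $h=h'+h''$, where $h'$ contains the modes $K<j\le\delta M$. Summation over blocks gives
$$\|h\|_{12/5}\le CM^{1/6}K^{-1/4},\qquad\|h'\|_3\le C(K^{-1/6}+\delta^{1/3}),\tag{S12}$$
while (S8) gives $\|h''\|^2\le C\delta^{-2/3}$.

*Property (II) for RD.* Let $Z$ be the sum in (II). From $h_\alpha^2\le2h_\alpha'^{\,2}+2h_\alpha''^{\,2}$, Hölder and Sobolev,
$$Z\le2Z^{1/3}\|h'\|_3^2+C\delta\|h''\|^2.$$
Hence $Z\le C\delta^{1/3}+o(1)$. Also $(\hat u\cdot h)^2\le(\hat u^{\mathsf T}G\hat u)\,h^{\mathsf T}Ah$ pointwise, so $\|\hat u\cdot h\|\prec1$ by (S9).

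*Property (III).* Define $\bar n(t)=n(t)$ for $t\ge0$ and $\bar n(t)=t^3/6$ for $t<0$. Then $n\le\bar n\le t^3/6$, the function $\bar n''$ is 1-Lipschitz, and $|\bar n'(t)-t^2/2|\le|t|^3/3$. For real $s,h$, Taylor's formula gives
$$|\bar n(s+h)-\bar n(s)-\bar n'(s)h-\bar n(h)|\le|s|h^2/2.$$
Consequently, whenever $s+h\ge-1$,
$$n(s+h)\le n(h^+)+\tfrac16s^3+\tfrac12s^2h+|s|h^2+|s|^5.\tag{S13}$$
We sum this over species and integrate. The last term is $o(1)$ by (S11). The preceding one is at most $\|s\|_6\|h\|_{12/5}^2$. This is $O(M^{-1/3})$ for C, and $O(K^{-1/2})$ for RD by (S12).

For C, the term $s^2h$ is at most $\|s\|_4^2\|h\|_2=o(1)$, and $\sum_\alpha s_\alpha^3=x^3\sum_\alpha v_\alpha^3$. The solvent satisfies
$$N_{y_0}[a_0]\le-\frac{\rho^2}{6\rho_0^2\sqrt M}\int(u_1x+\hat u\cdot h)^3.$$
Since $\|x\|_3\le C\tau^{-1/4}$, the terms containing $h$ are $O(M^{-1/2}\tau^{-1/2})=o(1)$. This proves (III) for C.

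For RD we need the cancellations in (S9). Expanding $s$ in eigenvectors and using Cauchy–Schwarz,
$$\Big|\int\sum_\alpha s_\alpha^2h_\alpha\Big|\le R\Big(\sum_{i,j\le K}f_{ij}^{\mathsf T}Gf_{ij}\Big)^{1/2}\big\||s|_2\big\|_4^2\prec KM^{-1/2}\tau^{-1/4}\le CKM^{-1/6}.$$
Next write $s=xv+s'$, where $s'$ involves only eigenvalues $\lambda_j\geq\lambda_2\ge1/M$. By (S9) and (S10),
$$\int\Big|\sum_\alpha s_\alpha^3-x^3\sum_\alpha v_\alpha^3\Big|\prec\frac{K^{3/2}}M\big\||s|_2\big\|_3^2\,\big\||s'|_2\big\|_3\le\frac{CK^{3/2}}{M\tau^{1/2}\lambda_2^{1/4}}\le CK^{3/2}M^{-1/12}.$$
Both bounds are negative powers of $M$. Finally, $\|\hat u\cdot s\|_3$ and $\|u_1x\|_3$ are $\prec(K/M)^{1/2}\tau^{-1/4}$, hence $o(1)$. By (S1) and (II), the solvent term is $o(1)$, and so is its contribution to $\omega\int x^3$. This proves (III) for RD.

*The soft-mode path.* By Lemma 2, it remains to show that $\mathcal B_M\le B_*+o(1)$ on the event $B_*\le B_{\rm sp}$. Choose a non-negative $w\in C_c^\infty$ such that
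$$j(t)=\tfrac12t^2\|w\|^2-\tfrac16t^3\|w\|_3^3$$
has maximum at most $c_*+\varepsilon$ and $j(1)<0$. Take
$$a=xv,\qquad x=t\,(\tau/\omega)\,w(\sqrt\tau\,\mathbf r),\qquad 0\le t\le1.$$
On the event considered, $q_*[x]\le C$ and $\|x\|_\infty\le C\tau^{1/4}$, so the path is admissible.

The quartic remainder in $F$, including that of the solvent, is at most $CM^{-1}\|x\|_4^4\le CM^{-1}\tau^{-1/2}=o(1)$. Thus
$$F[a]=(B_*/c_*)\,j(t)+o(1).$$
By (6), (7) and the assumption on $\tau_M$, $B_*$ is bounded away from zero in probability. The path therefore ends with $F<0$, and dilation extends it to an escape path. Letting $\varepsilon\to0$ proves (5). ∎
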